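# How Many Real States Does It Take? Sharp Dimension Laws for Structured State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A real diagonal state space model (SSM) of dimension $t$ can reproduce any impulse response up to time $t$, and can do so with any choice of distinct eigenvalues. How many dimensions are saved by choosing the eigenvalues well? Counting parameters suggests half. We determine the answer for two classes of targets, with no restriction on parameter magnitude or precision. Firstly, if the target is a complex SSM with finitely many slowly decaying modes, the real dimension needed to approximate it is $(\cos(\Delta/2)+o(1))\,t$, where $\Delta$ is the widest gap that its phases leave in $[0,\pi]$. Secondly, if the target is random, the dimension needed to match it is $t-\Theta(\sqrt{\log t})$ with high probability. Optimizing nearly $t$ real eigenvalues thus saves only about $\sqrt{\log t}$ states. At lower dimensions, all choices of distinct real eigenvalues give almost the same error, whereas choosing complex eigenvalues reduces the error by a constant factor.

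## 1 Introduction

Diagonal SSMs underlie many sequence models, and they come in a real and a complex form. Ran-Milo et al. [1] proved two separations between these forms. One concerns dimension: imitating a single complex mode up to time $t$ takes $\Omega(t)$ real states. The other concerns magnitude: for copy, oscillatory and random targets, a real SSM of moderate dimension needs exponentially large parameters. A barrier of the second kind might be eased by higher precision or a new parameterization. A barrier of the first kind cannot be.

Dimension is the less understood of the two. The universality result in [1] uses $t$ states and works for *every* transition matrix with distinct diagonal entries. It therefore leaves half of the model's effective parameters unused, since $n$ states provide $n$ eigenvalues as well as $n$ coefficients. This paper asks what the eigenvalues are worth. One might expect them to bring the dimension for a generic target down to $t/2$. That is what Prony's method achieves with an unconstrained transition matrix.

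Our first contribution treats targets realized by a complex SSM. We prove a sharp threshold at dimension $t\cos(\Delta/2)$, where $\Delta$ is the widest gap in the target's spectrum. Below the threshold the error of every real SSM is linear in $t$, and above it the error can be exponentially small. For a complex SSM with many random phases, the threshold is close to $t$. This quantifies how prevalent the separation in dimension is, which [1] left open.

Our second and main contribution treats the random targets of [1]. We prove that the least dimension of a matching real SSM is $t-\Theta(\sqrt{\log t})$. We also prove that at every dimension, the best and the worst choices of distinct real eigenvalues differ in Euclidean error by only $O(\log^{3/2}t)$, although the target has norm about $\sqrt t$.

Both contributions rest on one fact: on the unit circle, the squared modulus of a real-rooted polynomial is a log-concave function of $\cos\theta$.

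## 2 Preliminaries

### 2.1 Notations

Vectors in $\mathbb R^t$ are indexed by $s=0,\dots,t-1$. A polynomial $p$ of degree less than $t$ is identified with its coefficient vector, and $\langle p,h\rangle=\sum_s p_sh_s$. Thus $\|p\|_2$ is also the normalized $L^2$ norm of $p$ on the unit circle $\mathbb T$. We write $\|p\|_{\mathbb T}$ for the maximum of $|p|$ on $\mathbb T$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. *With high probability* means with probability tending to one as $t\to\infty$.

### 2.2 Structured State Space Models

An SSM of dimension $n$ consists of a diagonal $n\times n$ matrix $A$, a column $B$ and a row $C$. Its impulse response up to time $t$ is the vector $y\in\mathbb R^t$ with
$$y_s=\Re(CA^sB).$$
The SSM is *real* or *complex* according to its entries. It is *stable* if the diagonal entries of $A$ have modulus less than one.

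### 2.3 Real Dimension of a Mapping

Following [1], we identify a linear time-invariant mapping up to time $t$ with its truncated impulse response $h\in\mathbb R^t$.

**Definition 1.** The *real dimension* $N_\epsilon(h)$ is the least dimension of a stable real SSM with $\|h-y\|_1\le\epsilon$.

Universality gives $N_\epsilon(h)\le t$. All our constructions are stable, and all our lower bounds also apply to unstable real SSMs.

## 3 Theoretical Analysis

### 3.1 Reduction to Real-Rooted Polynomials

For a real polynomial $q$ of degree $n<t$, let $V(q)$ be the space of its real multiples of degree less than $t$. This space has dimension $t-n$. The orthogonal projection $P_q$ onto it depends continuously on $q$.

**Proposition 1.** *Consider a real SSM of dimension $n<t$, and let $q(z)=\prod_j(z-a_j)$ be the characteristic polynomial of $A$.*

1. *Every real or complex multiple $p$ of $q$ with $\deg p<t$ satisfies $\langle p,y\rangle=0$. Hence $\min_{B,C}\|h-y\|_2\ge\|P_qh\|_2$, with equality if the $a_j$ are distinct.*
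2. *We have $|q(e^{i\theta})|^2=W(\cos\theta)$, where $W(x)=\prod_j(1+a_j^2-2a_jx)$ is positive and log-concave on $(-1,1)$.*

*Proof.* We have $\langle p,y\rangle=Cp(A)B=0$. If the $a_j$ are distinct, the attainable responses form an $n$-dimensional space, which must be $V(q)^\perp$. Each factor of $W$ is affine and positive on $(-1,1)$. ∎

As an illustration, take the copy mapping of [1], which has $h_d=1$ for $d=\lfloor(t-1)/2\rfloor$ and zeros elsewhere. If $n\le d$, some shift $z^iq\in V(q)$ has its largest coefficient at position $d$, so $\|h-y\|_1\ge1$. Taking $q$ close to $z^{d+1}$ makes the error arbitrarily small. Hence $N_\epsilon(h)=d+1$ for $0<\epsilon<1$. Oscillatory and random targets require more work.

### 3.2 Targets Realized by Complex SSMs

Fix phases $0<\theta_1<\dots<\theta_k<\pi$ and nonzero complex numbers $\gamma_1,\dots,\gamma_k$. For each $t$, consider a target
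$$h_s=\Re\sum_{j=1}^k\gamma_j\lambda_j^s,\qquad \arg\lambda_j=\theta_j,\qquad 2^{-1/t}\le|\lambda_j|\le1. \tag{1}$$
The lower bound on $|\lambda_j|$ is the one assumed in [1, Theorem 1]. Let $\Delta$ be the largest difference between consecutive members of $0,\theta_1,\dots,\theta_k,\pi$.

**Theorem 1.** *For every $\delta>0$ there are $c>0$ and $t_0$, depending only on $\delta$, $(\theta_j)$ and $(\gamma_j)$, such that for $t\ge t_0$:*

1. *every real SSM of dimension at most $(\cos(\Delta/2)-\delta)t$ has $\|h-y\|_1\ge ct$;*
2. *some stable real SSM of dimension at most $(\cos(\Delta/2)+\delta)t$ has $\|h-y\|_1\le e^{-ct}$.*

*In particular, $N_\epsilon(h)/t\to\cos(\Delta/2)$ for every fixed $\epsilon>0$.*

*Proof sketch (proof in Appendix A.1).* By log-concavity, the frequencies at which suitable multiples of $q$ can attain their maximum form an interval. Below the threshold, a potential-theoretic estimate shows that this interval fits in no gap of the spectrum. Some multiple of $q$ therefore peaks at a target frequency, and it certifies a large error. For the construction, eigenvalues placed near $1$ and $-1$ in the right proportion confine all of $V(q)$ to the widest gap. ∎

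**Special cases.** Taking $k=1$ gives the following.

**Corollary 1.** *For a single mode of phase $\theta\in(0,\pi)$ and fixed $\epsilon>0$,*
$$N_\epsilon(h)/t\to\min\{\sin(\theta/2),\cos(\theta/2)\}.$$
*For the oscillatory mapping $h=(1,0,-1,0,\dots)$, the limit is $1/\sqrt2$.*

Theorem 1 of [1] states a lower bound of $\lfloor t/9\rfloor-1-4\epsilon$ whenever $|\sin\theta|\ge0.2$. At the edge of that range our limit is $0.1005\ldots$, so the constant $1/9$ must be lowered slightly. The linear growth asserted there is unaffected.

**Corollary 2.** *Draw the $k$ phases independently and uniformly from $(0,\pi)$. With probability at least $1-p$,*
$$\lim_{t\to\infty}\frac{N_\epsilon(h)}t\ \ge\ 1-\frac{\pi^2\log^2((k+1)/p)}{8k^2}.$$

*Proof.* Each of the $k+1$ gaps exceeds $\pi x$ with probability at most $e^{-kx}$. Apply a union bound and $\cos u\ge1-u^2/2$. ∎

For example, with $64$ random phases the limit exceeds $0.97$ with probability at least $0.99$.

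### 3.3 Random Targets

In this subsection the entries of $h$ are independent, and either all uniform on $[-\sqrt3,\sqrt3]$ or all standard Gaussian. The uniform case is the random mapping of [1], scaled to unit variance.

#### 3.3.1 All Real Eigenvalues Perform Alike

**Theorem 2.** *With high probability, simultaneously for all $n<t$ and all real diagonal $n\times n$ matrices $A$ with distinct diagonal entries,*
$$\Big|\min_{B,C}\|h-y\|_2-\sqrt{t-n}\,\Big|\le K\log^{3/2}t.$$

*Proof sketch (proof in Appendix A.2).* Since $q$ is real-rooted, $\log q$ is holomorphic in the upper half-plane. Consequently $O(\log^3t)$ bits describe $V(q)$ to high accuracy. Concentration and a union bound finish the proof. ∎

The matrix $A$ may depend on $h$, so the theorem covers a global minimizer of the squared loss.

#### 3.3.2 The Number of Dimensions Saved

**Theorem 3.** *With high probability, for all $0\le\epsilon\le t^{-1/4}$,*
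$$t-K\sqrt{\log t}\ \le\ N_\epsilon(h)\ \le\ t-c\sqrt{\log t}.$$

*Proof sketch (proof in Appendix A.3).* Saving $m$ dimensions requires $h$ to be almost orthogonal to an $m$-dimensional space $V(q)$. After extra roots are added at $\pm1$, this space concentrates on one arc and its conjugate. On that arc, $\log q$ is described by a bounded number of parameters of polynomial size, together with holomorphic remainders of size $O(m)$. The former provide $t^{O(1)}$ attempts, each succeeding with probability $e^{-\Omega(m^2)}$. Conversely, we construct $t^{\Omega(1)}$ independent attempts, each succeeding with probability $e^{-O(m^2)}$. ∎

#### 3.3.3 Complex Eigenvalues Are Worth Choosing

By Theorem 2, a real SSM of dimension $\lfloor xt\rfloor$ has optimal squared error $(1-x+o(1))t$. A complex SSM with as many real state coordinates does better.

**Proposition 2.** *Let $h$ be Gaussian and fix $x\in(0,1)$. With high probability, some stable complex SSM of dimension $\lfloor xt/2\rfloor$ has*
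$$\|h-y\|_2^2\le\big(1-x-x\log(1/x)+o(1)\big)t.$$

*Proof.* The discrete Fourier basis splits $\mathbb R^t$ orthogonally into at most two lines and $\lfloor(t-1)/2\rfloor$ planes. Each plane is the set of responses of one undamped complex mode. The squared norms of the projections of $h$ onto these planes are independent exponential variables of mean two.

Keep the largest $\lfloor xt/2\rfloor$ projections. By the law of large numbers, their share of $\|h\|_2^2$ tends to $\int_{\log(1/x)}^\infty ue^{-u}\,du=x+x\log(1/x)$. An arbitrarily small damping makes the SSM stable. ∎

## 4 Related Work

The closest results are the lower bounds on dimension in [1] and in later work. Bloch et al. [2, Proposition 6] show that a real diagonal generator needs width $\Omega((\omega/a)\log(1/\epsilon))$ for an oscillation of frequency $\omega$ and damping rate $a$. Berndt et al. [3] give a linear width bound for a class of real diagonal selective models. These arguments count zeros of exponential sums. Theorem 1 instead gives matching upper and lower constants for any finite set of phases. The benefit of complex eigenvalues studied by Orvieto et al. [4] concerns conditioning, which plays no role here.

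Apart from stability and a possible node at infinity, $N_0(h)$ is the real Waring rank of the binary form $\sum_s\binom{t-1}{s}h_sX^{t-1-s}Y^s$. Proposition 1(1) is a version of Sylvester's apolarity lemma. Blekherman [5], proving a conjecture of Comon and Ottaviani [6], showed that every rank from $\lceil t/2\rceil$ to $t-1$ occurs on an open set of forms. That result does not say which ranks are likely. Rank probabilities have been studied for order-three tensors [7], but we know of no earlier asymptotic result for binary forms. Theorem 3 shows that the real rank is $t-\Theta(\sqrt{\log t})$ for our distribution of $h$. A node at infinity is covered by taking limits, since our lower bound allows unstable SSMs and positive error.

Several of our tools are classical:

- The localization of weighted polynomials, including the role of convexity, goes back to Mhaskar and Saff; see [8].
- The estimate behind Theorem 1(2) is the bound for incomplete polynomials of Lachance, Saff and Varga [9], which we rederive.
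- Lemma 1 uses the Erdős–Turán inequality for adjacent Lagrange polynomials, whose weighted form is due to Lubinsky.
- Lemma 7 is the standard entropy bound for analytic functions [10].

As $\theta\to0$, the rate in Corollary 1 becomes the familiar $\pi$ degrees of freedom per wavelength of polynomial approximation. The corollary shows that free real exponents cannot improve on it.

## 5 Limitations

Our results are asymptotic and concern a single time-invariant SSM. We report no experiments. Theorem 1 keeps the phases fixed as $t$ grows, and the two constants in Theorem 3 are not matched. Our real constructions do not control parameter magnitude, so the obstacles to learning identified in [1] still apply to them. We also do not determine the least dimension of a stable complex SSM that matches a random target.

## 6 Discussion

Parameter counts overstate the capacity of a real diagonal SSM. The directions it cannot represent are multiples of its characteristic polynomial, and real roots essentially confine these directions to a single frequency band. Moving the eigenvalues moves the band. This helps when the target's spectrum has a gap in which to place the band, and Theorem 1 measures the gain. A random target has no such gap, so the model can exploit only rare local coincidences. Complex eigenvalues are not subject to this restriction, and no increase in precision gives real ones the same freedom.

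## Appendix A: Deferred Proofs

Lemmas 5–8 and Facts 1–2 appear in Appendix B.

### A.1 Proof of Theorem 1

#### A.1.1 Setup for the proof

Let $w(x)=\prod_{j=1}^n|x-\zeta_j|^{1/2}$, where the $\zeta_j$ are real and $|\zeta_j|\ge1$. Let $M\ge1$. Call $y\in[-1,1]$ a *peak point* if, for some nonzero real polynomial $T$ of degree at most $M$, the function $|T|w$ attains its maximum over $[-1,1]$ at $y$.

**Lemma 1.** *If $y\in(-1,1)$ is not a peak point, then all peak points lie on one side of $y$.*

*Proof.* Maximize $T(y)$ subject to $\deg T\le M$ and $\max|T|w\le1$. For the maximizer $T$, put $\Lambda=T(y)w(y)$. By assumption $\Lambda<1$.

The optimality conditions and Carathéodory's theorem give an identity
$$S(y)=\sum_i\nu_iS(x_i)\qquad(\deg S\le M)$$
with at most $M+1$ nodes. These satisfy $|T(x_i)|w(x_i)=1$ and $\nu_iT(x_i)>0$. Since $y$ is not a node, there are exactly $M+1$ nodes $x_0<\dots<x_M$. Hence $\nu_i=\ell_i(y)$, where the $\ell_i$ are the Lagrange polynomials, and
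$$\Lambda=\sum_i|\ell_i(y)|\,w(y)/w(x_i).$$

Suppose $y=(1-\sigma)x_i+\sigma x_{i+1}$ with $0<\sigma<1$. The function $\tilde w(x)=w(x)\prod_{l\ne i,i+1}|x-x_l|$ is log-concave on $[x_i,x_{i+1}]$, so $1/\tilde w$ is convex there. Terms $i$ and $i+1$ alone give
$$\Lambda\ge\tilde w(y)\Big(\frac{1-\sigma}{\tilde w(x_i)}+\frac{\sigma}{\tilde w(x_{i+1})}\Big)\ge1,$$
a contradiction. So all nodes lie on one side of $y$, say $y<x_0$.

The signs of $T(x_i)$ then alternate, and all zeros of $T$ lie in $(x_0,x_M)$. Thus $|T|w$ is log-concave on $[-1,x_0]$. It equals $1$ at $x_0$ and $\Lambda$ at $y$, so it is at most $\Lambda$ at every $y'\le y$. If $\deg S\le M$ and $\max|S|w=1$, interpolation gives
$$|S(y')|w(y')\le\sum_i|\ell_i(y')|\frac{w(y')}{w(x_i)}=|T(y')|w(y')<1.$$
So no $y'\le y$ is a peak point. ∎

**Lemma 2.** *Let $0\le\alpha<\beta\le\pi$ with $\beta-\alpha<\pi$, and let $0<\delta<1$. Put $D=n+2M$. If $M\ge M_0(\alpha,\beta,\delta)$ and*
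$$n\le(1-\delta)D\cos\tfrac{\beta-\alpha}2,$$
*then some peak point lies outside $[\cos\beta,\cos\alpha]$.*

*Proof.* Put $x_-=\cos\beta$ and $x_+=\cos\alpha$. Define
$$\sigma(\zeta)=\sqrt{\frac{\zeta-x_-}{\zeta-x_+}},\qquad S_+=\sum_j\sigma(\zeta_j),\qquad S_-=\sum_j\frac1{\sigma(\zeta_j)}.$$

*Step 1: one of $S_\pm$ is small.* Suppose first that $0<\alpha<\beta<\pi$. Every $\sigma(\zeta_j)$ lies between
$$u=\sigma(-1)=\frac{\cos(\beta/2)}{\cos(\alpha/2)}\qquad\text{and}\qquad v=\sigma(1)=\frac{\sin(\beta/2)}{\sin(\alpha/2)}.$$
As in Kantorovich's inequality, $\sigma+uv/\sigma\le u+v$ for $\sigma\in[u,v]$. Summing over $j$ gives
$$\min\{S_+,S_-\}\le n\,\frac{u+v}{1+uv}=\frac n{\cos\frac{\beta-\alpha}2}\le(1-\delta)D. \tag{2}$$
If $\beta=\pi$, then $S_+\le nv\le(1-\delta)D$ directly. The case $\alpha=0$ is symmetric. After reflecting $x\mapsto-x$ if necessary, we may assume $x_+<1$ and $S_+\le(1-\delta)D$.

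*Step 2: making $S_-\le D$.* If $S_->D$, increase $x_-$ until $S_-=D$. This is possible because $S_-\to n<D$ as $x_-\to x_+$. The shorter interval still satisfies the hypothesis, so (2) shows that $S_+\le(1-\delta)D$ still holds. Also,
$$D=S_-\le n\sqrt{(1+x_+)/(1+x_-)}$$
gives $x_+-x_-\ge\delta(1+x_+)$. Whether or not $x_-$ was moved, the length of $[x_-,x_+]$ is therefore bounded below in terms of $\alpha,\beta,\delta$.

*Step 3: the potential.* Both $S_\pm$ are finite, so no $\zeta_j$ lies in $[x_-,x_+]$. Apply Lemma 5 with unit weights to obtain $\mu$, $g$, $R$ and $\Phi$.

If $x_-$ was moved, then $g(x_-)=0<g(x_+)$. Concavity gives $g<0$ to the left of $x_-$, where also $R<0$, so $\Phi$ is increasing there. In either case, $\Phi\le\Phi_0$ on the original interval.

Put $d=\delta(1-x_+)/2$. On $(x_+,x_++d]$ we have $g\ge D-S_+/(1-\delta/2)\ge\delta D/2$ and $0<R\le2$. Hence
$$\Phi(x_++d)\ge\Phi_0+\delta dD/4. \tag{3}$$

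*Step 4: discretization.* The measure $\mu$ has mass $2M$. Cut $[x_-,x_+]$ into consecutive intervals $J_1,\dots,J_M$ of mass two. Let $T$ be the monic polynomial whose roots are the $M-1$ cut points.

Let $x\in J_l$, or let $x<x_-$ and $l=1$. Each cut point is the endpoint nearest to $x$ of exactly one $J_i$ with $i\ne l$. Therefore
$$2\log(|T(x)|w(x))\le\Phi(x)+\int_{J_l}\log\frac1{|x-s|}\,d\mu(s)\le\Phi(x)+O(\sqrt D\log D).$$
For the last bound, split the integral at $|x-s|=1/D$, and use that $\mu\le D\omega$ gives mass $O(D\sqrt\ell)$ to any interval of length $\ell$.

At $x=x_++d$, compare each cut point with the interval to its right. This gives
$$2\log(|T(x)|w(x))\ge\Phi(x)-2\log2.$$
By (3), for large $D$ this value exceeds all values on the original interval. ∎

#### A.1.2 The proof

Write $\kappa=\cos(\Delta/2)$. Constants here may depend on $\delta$, $(\theta_j)$ and $(\gamma_j)$.

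**Part 1.** Consider a real SSM of dimension $n\le(\kappa-\delta)t$ with characteristic polynomial $q$. Set
$$M=\big\lfloor((1-\delta/2)t-n)/2\big\rfloor.$$
Then $M\ge\delta t/4-1$, and $n\le(1-\delta/3)\kappa(n+2M)$ for large $t$.

Up to a constant factor, $\sqrt W$ is a weight $w$ as above, with $\zeta_j=(a_j+1/a_j)/2$. Roots $a_j=0$ contribute no factor, and discarding them preserves the last inequality.

By Lemma 2, the peak points are not contained in any one gap of the spectrum. By Lemma 1, some $\cos\theta_j$ is therefore a peak point, with polynomial $T$. Normalize
$$p_0(z)=q(z)\,z^M\,T\big((z+z^{-1})/2\big)$$
so that $|p_0(e^{i\theta_j})|=\|p_0\|_{\mathbb T}=1$. Bernstein's inequality gives $|p_0'|\le t$ on the unit disc. Hence
$$|p_0(\lambda_j)|\ge1-t(1-2^{-1/t})\ge1-\log2.$$

Let $L=\lfloor\delta t/8\rfloor$ and $E(z)=\big(L^{-1}\sum_{s<L}(ze^{-i\theta_j})^s\big)^2$. Then $|E(\lambda_j)|\ge1/2$, and the mean of $|E|$ on $\mathbb T$ is $1/L$.

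Let $G$ be the monic polynomial whose roots are the $2k-1$ points of $\{\lambda_l,\bar\lambda_l\}_l$ other than $\lambda_j$. Then $|G(\lambda_j)|\ge c$ and $\|G\|_{\mathbb T}\le4^k$.

For large $t$, the product $p=p_0EG$ is a multiple of $q$ of degree less than $t$. Its coefficients have modulus at most $4^k/L$. By Proposition 1,
$$\frac{4^k}L\|h-y\|_1\ge|\langle p,h\rangle|=\tfrac12|\gamma_jp(\lambda_j)|\ge c.$$

**Part 2.** Choose $[\alpha,\beta]$ strictly inside the widest gap, with $\cos\frac{\beta-\alpha}2\le\kappa+\delta/2$. Put
$$\nu_1=\sin\tfrac\alpha2\sin\tfrac\beta2,\qquad\nu_2=\cos\tfrac\alpha2\cos\tfrac\beta2,\qquad q=(z-1)^{\lceil\nu_1t\rceil}(z+1)^{\lceil\nu_2t\rceil}.$$
Since $\nu_1+\nu_2=\cos\frac{\beta-\alpha}2<1$, the degree of $q$ is less than $\min\{1,\kappa+\delta\}\,t$ for large $t$.

Apply Lemma 5 on $J=[\cos\beta,\cos\alpha]$ with $D=1$ and weights $\nu_1,\nu_2$ at $1,-1$. Direct substitution gives $S_+=S_-=1$. The strictly concave function $g$ thus vanishes at both ends of $J$, and $\Phi<\Phi_0$ on $(-1,1)\setminus J$.

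Let $p\in V(q)$ and write $|p(e^{i\theta})|^2=F(\cos\theta)$. The polynomial $F$ has degree at most $t$. It vanishes to order at least $\nu_1t$ at $1$ and at least $\nu_2t$ at $-1$. So $\log|F|-t\Phi$ is subharmonic off $J$ and bounded above near infinity. The maximum principle gives
$$|F(x)|\le e^{t(\Phi(x)-\Phi_0)}\|p\|_{\mathbb T}^2.$$

Hence $|p|\le e^{-ct}\|p\|_{\mathbb T}$ on a fixed arc around each $e^{i\theta_j}$. For large $t$, that arc has harmonic measure at least $1/2$ at $\lambda_j$. By subharmonicity of $\log|p|$,
$$|p(\lambda_j)|\le e^{-ct/2}\|p\|_{\mathbb T}\le e^{-ct/2}\sqrt t\,\|p\|_2.$$
It follows that $\|P_qh\|_2$ is exponentially small. By continuity, it remains so when the roots of $q$ are moved to nearby distinct points of $(-1,1)$. Proposition 1 and $\|\cdot\|_1\le\sqrt t\,\|\cdot\|_2$ complete the proof. ∎

### A.2 Proof of Theorem 2

Let $\mathcal V_m$ be the set of projections $P_q$ with $q$ real-rooted of degree $t-m$. Nets are taken in operator norm and consist of members of the set being covered.

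**Lemma 3.** *For large $t$, each $\mathcal V_m$ has a $4t^{-2}$-net of size at most $\exp(K\log^3t)$.*

*Proof.* Let $\Gamma=\{e^{i\theta}:t^{-5}\le\theta\le\pi-t^{-5}\}$. Every $p$ of degree less than $t$ satisfies $\|p\|_{\mathbb T}^2\le t\|p\|_2^2$. Its $L^2$ norm outside $\Gamma\cup\bar\Gamma$ is therefore at most $t^{-2}\|p\|_2$.

Cover $\Gamma$ by $O(\log t)$ discs, each with a centre $z\in\Gamma$ and radius $\Im z/4$. The function
$$f(z)=\sum_j\log\frac{z-a_j}{|i-a_j|}$$
is holomorphic in the upper half-plane, and $e^f$ is a real multiple of $q$. On the doubled discs, $ct^{-5}\le|z-a|/|i-a|\le K$ for every real $a$. So $|f|\le Kt\log t$ there.

Apply Lemma 7 on each disc. This splits the polynomials $q$ into $\exp(K\log^3t)$ classes, within which the functions $f$ agree to $t^{-2}/2$ on $\Gamma$. Lemma 6 finishes the proof. ∎

Apply Fact 1 with $u=K\log^{3/2}t$, for a sufficiently large $K$, to all members of these nets and to all differences of two members of the same net. By a union bound, all the resulting estimates hold with high probability, as does $\|h\|_2\le2\sqrt t$.

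A member of $\mathcal V_m$ has Frobenius norm $\sqrt m$. Passing to the nearest net point gives
$$\big|\|Ph\|_2-\sqrt m\big|\le K\log^{3/2}t\qquad\text{for all }m\text{ and all }P\in\mathcal V_m.$$
With Proposition 1, this proves Theorem 2. ∎

We record one more consequence. A difference of two members of $\mathcal V_m$ has rank at most $2m$. So on the same event, for all $m\le\log t$ and $P,P'\in\mathcal V_m$,
$$\|(P-P')h\|_2\le K\|P-P'\|\log^{3/2}t+1/t. \tag{4}$$

### A.3 Proof of Theorem 3

#### A.3.1 Setup for the proof

Let $\mathcal V_m^*\subset\mathcal V_m$ consist of the $P_q$ for which $(z^2-1)^m$ divides $q$.

**Lemma 4.** *There is an absolute constant $K_0\ge1$ with the following property. If $0<\eta\le1$, $m\ge m_0(\eta)$ and $t\ge3m$, then $\mathcal V_m^*$ has an $e^{-\eta m}$-net of size at most $t^{K_0}\exp(K_0\eta^2m^2)$.*

*Proof.* Fix such a $q$, with roots $a_j$. The function $W$ vanishes at $\pm1$, so it attains its maximum at an interior point $x_0=\cos\theta_0$. Put $z_0=e^{i\theta_0}$ and $d=\sin\theta_0$, and scale $q$ so that $W(x_0)=1$. Then
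$$W(x)=\prod_j(1+u_j(x)),\qquad u_j(x)=-\frac{2a_j(x-x_0)}{|z_0-a_j|^2}.$$
Since $W'(x_0)=0$, we have $\sum_ju_j=0$. Therefore
$$\psi(x):=-\log W(x)=\sum_j\varphi(u_j(x)),\qquad\varphi(u)=u-\log(1+u)\ge\tfrac14\min\{1,u^2\}. \tag{5}$$

For $s\ge1$, let $I_s$ be the interval $\{x\in(-1,1):\psi(x)\le sm\}$. Convexity of $\psi$ gives $|x-x_0|\le s|I_1|$ on $I_s$. Each of the roots $\pm1$ occurs at least $m$ times in (5), so its term is at most $s$ on $I_s$. This yields
$$e^{-s-1}\le\frac{1\mp x}{1\mp x_0}\le2s+2\qquad(x\in I_s). \tag{6}$$
Let $I=I_{20}$. Let $\Gamma$ be the arc of the upper half-circle above $I$, and let $\rho$ be its length.

*Step 1: $V(q)$ concentrates on $\Gamma\cup\bar\Gamma$.* Let $p=qr$ be a nonzero member of $V(q)$. Write $|r(e^{i\theta})|^2=Q(\cos\theta)$, where $\deg Q<m$, and normalize so that $\max_{I_1}Q=1$.

By Markov's inequality for polynomials, $Q\ge1/2$ on a subinterval of $I_1$ of length $|I_1|/(4m^2)$. Together with (6), this gives
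$$\int_{I_1}\frac{WQ\,dx}{\sqrt{1-x^2}}\ge c\,m^{-2}e^{-m}\frac{|I_1|}d.$$

Chebyshev's growth bound gives $Q\le(6s)^m$ on $I_s$. For an integer $s\ge20$, on $I_{s+1}\setminus I_s$ we thus have $WQ\le(6(s+1)e^{-s})^m\le e^{-sm/2}$. Using (6) again, for large $m$,
$$\int_{(-1,1)\setminus I}\frac{WQ\,dx}{\sqrt{1-x^2}}\le\frac{|I_1|}d\sum_{s\ge20}2(s+1)e^{s+2}e^{-sm/2}\le Ke^{-10m}\frac{|I_1|}d.$$
So the $L^2$ norm of $p$ outside $\Gamma\cup\bar\Gamma$ is at most $e^{-2m}\|p\|_2$.

*Step 2: geometry of the arc.* By (6), $\Im z$ is comparable to $d$ on $\Gamma$, and $|I|\le Kd^2$. Hence $|I|$ is comparable to $\rho d$, and
$$\rho\le Kd,\qquad|I|\ge c\rho^2.$$
Markov's inequality gives $|W'|\le t^2$, so $\rho\ge|I|\ge t^{-2}/2$.

Put $b_j=a_j$ if $|a_j|\le1$, and $b_j=1/a_j$ otherwise. Replacing $a_j$ by $b_j$ leaves $u_j$ unchanged. Let
$$v_j=|b_j|/|1-b_jz_0|.$$
This is zero or the reciprocal of the distance from $z_0$ to a real point. So $\rho v_j\le\rho/d\le K$.

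At the endpoint $x$ of $I$ farther from $x_0$, we have $|u_j(x)|\ge|I|v_j^2\ge c(\rho v_j)^2$. Substituting into (5) gives
$$\sum_j(\rho v_j)^4\le Km. \tag{7}$$

*Step 3: the form of $\log q$.* Let $f_1(z)$ be the sum of $\log(1-b_jz)$ over the roots with $|a_j|\le1$, and let $n_1$ be their number. Let $f_2$ be the same sum over the remaining roots. Both are holomorphic in the upper half-plane. On the upper half-circle, $q$ is a real constant times
$$z^{n_1}\exp\big(\overline{f_1(z)}+f_2(z)\big).$$

Let $U$ be the convex hull of the $c_0\rho$-neighbourhood of $\Gamma$. Choose the absolute constant $c_0$ so that $\Im z\ge cd$ on $U$. For $z\in U$ and real $\zeta$,
$$|\zeta-z_0|\le|\zeta-z|+K\rho\le K|\zeta-z|.$$
By (7), $|f_i^{(4)}|\le Km/\rho^4$ on $U$.

Expand about any $z_1\in U$. Each $f_i$ is then a cubic polynomial in $(z-z_1)/\rho$ plus a holomorphic remainder bounded by $Km$ on $U$. The coefficients of the cubic are at most $Kt\log t$ in modulus, because $\rho v_j\le K$ and $d\ge ct^{-2}$.

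*Step 4: counting.* Round the endpoint angles of $\Gamma$ outward to multiples of $t^{-3}$, and call the resulting arc $\hat\Gamma$. There are at most $Kt^6$ such arcs. Since $\rho\ge t^{-2}/2$, rounding changes the arc by $o(\rho)$.

Thus $\hat\Gamma$ is covered by $O(1)$ discs, determined by $\hat\Gamma$ alone, whose doubles lie in $U$. Expand about the midpoint of $\hat\Gamma$, using its length in place of $\rho$. Classify $q$ by the following data:

- the arc $\hat\Gamma$ and the integer $n_1$;
- the eight coefficients of the two cubics, to accuracy $ce^{-\eta m}$;
- the two remainders on $\hat\Gamma$, to accuracy $ce^{-\eta m}$.

By Lemma 7, for $m\ge m_0(\eta)$ the number of classes is at most
$$t^Ke^{K\eta m}\exp\big(K(\eta m+\log m)^2\big)\le t^{K_0}\exp(K_0\eta^2m^2).$$
By Step 1, Lemma 6 applies on $\hat\Gamma$ to any two polynomials in one class, with $\varepsilon=e^{-\eta m}/4$. One representative from each class gives the net. ∎

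#### A.3.2 The lower bound

Fix $\eta=1/(4K_0)$ and let $m=\lceil K_1\sqrt{\log t}\,\rceil$, with $K_1$ chosen below. Suppose a real SSM of dimension $n\le t-3m$ has $\|h-y\|_1\le t^{-1/4}$. Multiply its characteristic polynomial by $(z^2-1)^mz^{t-3m-n}$. The product $q$ satisfies $P_q\in\mathcal V_m^*$ and $\|P_qh\|_2\le t^{-1/4}$.

On the event (4), some $P$ in the net of Lemma 4 then satisfies, for large $t$,
$$\|Ph\|_2\le t^{-1/4}+Ke^{-\eta m}\log^{3/2}t+1/t\le e^{-\eta m/2}.$$

For a fixed $P$, the vector $Ph$ is isotropic and log-concave in an $m$-dimensional space. Fact 2 and the volume of the Euclidean ball give $\Pr(\|Ph\|_2\le r)\le(Kr)^m$. The probability that some net point satisfies the last display is therefore at most
$$t^{K_0}\exp\big(K_0\eta^2m^2-\eta m^2/2+Km\big)=t^{K_0}\exp\big(-\eta m^2/4+Km\big).$$
This tends to zero if $K_1$ is large enough. ∎

#### A.3.3 The upper bound

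Let $m=\lfloor c_1\sqrt{\log t}\rfloor$, with $c_1$ chosen below, and let $\tau=\sqrt{m/t}$. We construct an exact match of dimension $t-m$.

*Step 1: a sufficient condition.* A vector $\mu\in\mathbb R^{2m}$ defines a linear functional on polynomials of degree less than $2m$ by $\mathcal L(x^i)=\mu_i$. Let $\mathcal C$ be the open cone of those $\mu$ for which
$$\mathcal L(xr^2)>0\quad\text{and}\quad\mathcal L((1-x)r^2)>0$$
for every nonzero real $r$ of degree less than $m$.

Lemma 8, applied on $[1/4,3/4]$, gives $\int_0^1x(1-x)r^2\,dx\ge e^{-Km}\|r\|_2^2$. So $\mathcal C$ contains a ball of radius $e^{-Km}$ about the moment vector $(1/(i+1))_{i<2m}$.

For $\mu\in\mathcal C$, the form $\mathcal L(r^2)$ is positive definite. Hence there is a monic $Z$ of degree $m$ with $\mathcal L(x^iZ)=0$ for all $i<m$. Its roots are the eigenvalues of the associated Jacobi matrix, so they are simple. The two inequalities place them in $(0,1)$.

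For a real polynomial $g$ of degree $t-2m$, define
$$f_i(z)=\tau^{-1/2}g(z)\Big(\frac{1-z}\tau\Big)^i,\qquad\mu_i(g)=\langle f_i,h\rangle\qquad(0\le i<2m).$$
Suppose all roots of $g$ lie in $[-1,0]$ and $\mu(g)\in\mathcal C$. Since $\mathcal C$ is open, we may perturb $g$ to have distinct roots in $(-1,0)$. Then
$$q(z)=g(z)\,Z((1-z)/\tau)$$
has $t-m$ distinct roots in $(-1,1)$, and $h\perp V(q)$. Proposition 1 gives $N_0(h)\le t-m$.

*Step 2: candidates for $g$.* For an integer $b\in[t/4,t/2]$, take
$$g_b(z)=z^{t-2m-b}\big((1+z)/2\big)^b.$$
Regard $\xi\in\mathbb R^{2m}$ as a polynomial. Parseval's identity, with $\theta=\tau\sigma$, gives
$$\operatorname{Var}\langle\xi,\mu(g_b)\rangle=\frac1{2\pi}\int_{-\pi/\tau}^{\pi/\tau}\cos^{2b}\!\Big(\frac{\tau\sigma}2\Big)\,\Big|\xi\Big(\frac{1-e^{i\tau\sigma}}\tau\Big)\Big|^2d\sigma.$$
The integrand is at most $2m\|\xi\|_2^2\exp(-m\sigma^2/16+4m|\sigma|)$. On $[0,1]$, the cosine factor is at least $e^{-Km}$, and Lemma 8 applies to the other factor. All eigenvalues of the covariance of $\mu(g_b)$ therefore lie in $[e^{-Km},e^{Km}]$.

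*Step 3: independent attempts.* Discard the coefficients of each $f_i$ whose indices are farther than $t^{0.6}$ from $t-2m-b/2$. Let $\tilde\mu_b$ be the resulting version of $\mu(g_b)$.

By Hoeffding's bound for the binomial distribution, the discarded part of $f_i$ has $\ell_1$ norm at most $2\tau^{-1/2}(2/\tau)^{2m}e^{-t^{0.2}}$. So for large $t$, the covariance bounds also hold for $\tilde\mu_b$. Moreover, when $\|h\|_2\le2\sqrt t$,
$$\|\tilde\mu_b-\mu(g_b)\|_2\le e^{-t^{0.1}}. \tag{8}$$

The vector $\tilde\mu_b$ is centred and log-concave. By Fact 2 and a linear change of variables, its density is at least $e^{-Km^2}$ on a ball of radius $e^{-Km}$ about the origin. Since $\mathcal C$ is a cone, that ball contains a ball $\mathcal B$ of radius $e^{-K'm}$ whose double lies in $\mathcal C$. For small enough $c_1$,
$$\Pr(\tilde\mu_b\in\mathcal B)\ge e^{-Km^2}\ge t^{-0.1}.$$

Choose at least $t^{0.3}$ values of $b$, spaced at least $5t^{0.6}$ apart. The corresponding vectors $\tilde\mu_b$ depend on disjoint sets of entries of $h$, so they are independent. With high probability one of them lies in $\mathcal B$. For that $b$, (8) gives $\mu(g_b)\in\mathcal C$, and Step 1 applies. ∎

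## Appendix B: Auxiliary Lemmas

**Lemma 5.** *Let $J=[x_-,x_+]\subset[-1,1]$, let $\omega$ be its arcsine probability measure, and let $R(z)=\sqrt{(z-x_-)(z-x_+)}$ with $R(z)\sim z$ at infinity. Let $\zeta_j\notin J$ be real with $|\zeta_j|\ge1$, and let $\nu_j>0$. Suppose $D>\sum_j\nu_j$ and*
$$S_\pm:=\sum_j\nu_j\Big(\frac{\zeta_j-x_-}{\zeta_j-x_+}\Big)^{\pm1/2}\le D.$$
*Put $g(z)=D-\sum_j\nu_jR(\zeta_j)/(\zeta_j-z)$ and $d\mu=g\,d\omega$. Then:*

1. *$g$ is concave on $(-1,1)$, and $g(x_\pm)=D-S_\pm$;*
2. *$0\le\mu\le D\omega$, and $\mu$ has mass $D-\sum_j\nu_j$;*
3. *the potential $\Phi(z)=\int\log|z-s|\,d\mu(s)+\sum_j\nu_j\log|z-\zeta_j|$ equals a constant $\Phi_0$ on $J$, and $\Phi'=g/R$ on $(-1,1)\setminus J$.*

*Proof.* For $x\in(-1,1)$, we have $R(\zeta_j)/(\zeta_j-x)=|R(\zeta_j)|/|\zeta_j-x|$, which is positive and convex. This gives the first claim and $0\le g\le D$ on $J$.

The identity $\int d\omega(s)/(z-s)=1/R(z)$ gives the mass. Together with partial fractions, it also gives
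$$\int\frac{d\mu(s)}{z-s}+\sum_j\frac{\nu_j}{z-\zeta_j}=\frac{g(z)}{R(z)}.$$
The real part of this expression is the horizontal derivative of $\Phi$. Its boundary values on the interior of $J$ are purely imaginary, and $\Phi$ is continuous near $J$. So $\Phi$ is constant on $J$. ∎

**Lemma 6.** *Let $q,q'$ be real polynomials of the same degree, let $\Gamma\subset\mathbb T$ be an arc, and let $\varepsilon\le1/4$. Suppose $|aq'/q-1|\le\varepsilon$ on $\Gamma$ for some real $a$. Suppose also that every $p\in V(q)\cup V(q')$ has $L^2$ norm at most $\varepsilon\|p\|_2$ outside $\Gamma\cup\bar\Gamma$. Then $\|P_q-P_{q'}\|\le4\varepsilon$.*

*Proof.* Let $p=qr\in V(q)$ be a unit vector and put $p'=aq'r$. On $\Gamma\cup\bar\Gamma$, the difference $p-p'$ has norm at most $\varepsilon$. Hence $\|p'\|_2\le(1+\varepsilon)/(1-\varepsilon)\le2$, and $\|p-p'\|_2\le4\varepsilon$. For subspaces of equal dimension, the distance between their projections is the largest distance from a unit vector of one subspace to the other. ∎

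**Lemma 7.** *Let $S\ge2\varepsilon>0$. The holomorphic functions bounded by $S$ on a disc can be split into at most $\exp(K\log^2(S/\varepsilon))$ classes, such that functions in one class differ by at most $\varepsilon$ on the concentric disc of half the radius.*

*Proof.* Rescale to the unit disc, where all Taylor coefficients are bounded by $S$. It suffices to record $O(\log(S/\varepsilon))$ coefficients, each with $O(\log(S/\varepsilon))$ bits. ∎

**Lemma 8.** *Let $\zeta$ be a continuous map from $[0,1]$ to the closed unit disc with $|\zeta(\sigma)-\zeta(\sigma')|\ge|\sigma-\sigma'|/2$. Every polynomial $\xi$ of degree less than $N$ satisfies*
$$\|\xi\|_2^2\le e^{KN}\int_0^1|\xi(\zeta(\sigma))|^2\,d\sigma.$$

*Proof.* For $\sigma\in[0,1/N]$, interpolate $\xi$ at the points $\zeta(\sigma+l/N)$, $0\le l<N$. The coefficients of the $l$th Lagrange polynomial have $\ell_1$ norm at most
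$$\frac{(4N)^{N-1}}{l!\,(N-1-l)!}\le e^{KN}.$$
Apply Cauchy–Schwarz and average over $\sigma$. ∎

**Fact 1** ([11, Theorem 2.1]). *For $h$ as in Section 3.3, any fixed matrix $Q$ and any $u\ge0$,*
$$\Pr\Big(\big|\|Qh\|_2-\|Q\|_F\big|>u\|Q\|\Big)\le2e^{-cu^2}.$$

**Fact 2** ([12, Theorem 5.14]). *A log-concave probability density on $\mathbb R^N$ with mean zero and identity covariance is at most $2^{8N}N^{N/2}$ everywhere, and at least $2^{-8N}$ on the ball of radius $1/9$ about the origin.*
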